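# Joint estimation of smooth graph signals when the graph is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $T$ vertices carries a latent signal in $\mathbb R^n$, observed through a few linear measurements with Gaussian noise of known variance $\sigma^2\ge 0$. We ask how much is lost when the signals are smooth over a graph that is not revealed. Our benchmark is an oracle that is told the best weighted graph for the signals, chooses the best non-adaptive design with $m$ normalized rows per vertex, and attains the minimax risk. From $O(m)$ independent Gaussian measurements per vertex, and with no graph, we obtain squared error of order $T^{1/m}(\text{oracle risk}+\sigma^2T\log T/m)$ with high probability. Nothing is assumed about the signals or the graph. Thus order $\log T$ measurements per vertex make the factor constant, whatever the dimension. This estimator is not computationally efficient. However, if $m\ge\log T$ and the vertices share some of their measurement vectors, one semidefinite program and one least squares fit give the same bound. For $\log T\lesssim n\le T^{1/3}$, we show that no non-adaptive design avoids the additive term, or a factor $T^{\Omega(1/m)}$ when $m\lesssim\log T$. We also treat multi-layer ranking with bounded strengths and an unknown layer graph.

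## 1 Introduction

Let $x_1,\dots,x_T\in\mathbb R^n$ be the rows of an unknown matrix $X$, and suppose we observe

$$y_t=C_tx_t+\eta_t,\qquad t\in[T],\tag{1.1}$$

where each $C_t$ may have far fewer than $n$ rows. No vertex can then be estimated from its own data. Tyagi (2025) showed that joint estimation can still be consistent if the quadratic variation

$$\mathcal E_L(X):=\operatorname{Tr}(X^\top LX)=\sum_{s<t}w_{st}\|x_s-x_t\|^2\tag{1.2}$$

is small. Here $L$ is the Laplacian of a given graph with edge weights $w_{st}$.

The graph is what tells the estimator which measurements to pool. This paper asks how many measurements per vertex are needed to do without it. The question arises in two settings.

1. **Multitask learning.** Each vertex is a regression task, and the similarities between tasks are seldom known. Estimating the tasks separately and then joining those that look alike takes order $n$ samples per task. This excludes the regime for which (1.1) is intended.

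2. **Multi-layer translation synchronization.** Each vertex is a voter, market or other source of pairwise comparisons between $n$ items. Unless the layers are time points, there may be no evident graph relating them.

We show that the answer is of order $\log T$, and we determine what happens below this threshold.

### 1.1 Contributions of the paper

The noise is Gaussian with known variance $\sigma^2$, and all designs are non-adaptive. Let $\mathrm{OPT}_m(X)$ be the minimax risk of an oracle that knows the most favourable graph for $X$ and designs $m$ measurements per vertex for that graph (Definition 1).

1. Theorem 1 is the main result. With $O(m)$ i.i.d. Gaussian rows per vertex, a single estimator satisfies, for every $X$ and with high probability,
$$\|\widehat X-X\|_F^2\lesssim T^{1/m}\Big(\mathrm{OPT}_m(X)+\frac{\sigma^2T\log T}{m}\Big).$$
There is no condition on the dimension, the size of the signals, or the connectivity, degrees or eigenvectors of the graph. The noise may be zero. The estimator is not computationally efficient.

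2. Theorem 2 attains the same bound efficiently when $m\ge\log T$ and $O(\log T)$ random measurement vectors are common to all vertices.

3. Theorem 3 is a converse for all designs, valid for $\log T\lesssim n\le T^{1/3}$. In this range the multiplicative price of an unknown graph is $T^{\Theta(1/m)}$ for $m\lesssim \log T$. For $m\gtrsim\log T$, the additive price is of order $\sigma^2\log T/m$ per vertex.

4. Theorem 4 treats multi-layer ranking with bounded strengths. The extra error per entry caused by an unknown layer graph vanishes once the layers share $\omega(\log T)$ random comparisons.

The main difficulty is the following. Up to spectral approximation there are only $e^{O(T\log T)}$ graphs, which suggests model selection. However, a candidate that is badly wrong at one vertex escapes detection with probability $e^{-O(m)}$, far too large for a union bound over all graphs. We argue locally instead. Every poor estimate can be improved on some vertex set $B$ by a move whose description length is proportional to $|B|$ (Lemma 3). A suitable Gibbs measure on sequences of moves gives little mass to estimates that can be improved (Lemma 4).

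### 1.2 Related work

#### 1.2.1 Estimation on a known graph

Minimax rates for denoising on grid-like graphs appear in Sadhanala et al. (2016) and Kirichenko and van Zanten (2018). Tyagi (2025) analyzes smoothness-penalized least squares for (1.1). His bounds are informative for rank-deficient $C_t$ when the Fiedler eigenvalue is large. Araya et al. (2023) study ranking along a path, and Wang et al. (2018) study graph-regularized multitask learning. All of these methods take the graph as input.

#### 1.2.2 Learning the graph

Dong et al. (2016) and Kalofolias (2016) learn Laplacians from fully observed signals. Like theirs, our program (2.2) charges each edge its squared length. Solnon et al. (2012) prove oracle inequalities for selecting a task-similarity matrix under a common design. Wan and Vlaski (2026) estimate the weights of a Gaussian Markov random field from separately trained task estimates. Routtenberg (2026) combines a given list of candidate graphs. These works do not compete with all graphs from $m\ll n$ measurements per vertex.

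#### 1.2.3 Multitask learning with few samples per task

Two works are closest in spirit. Kong et al. (2020) learn a mixture of $k$ separated regression vectors efficiently, using some tasks with $\widetilde\Omega(\sqrt k)$ samples. They also show that about $\log k$ samples are needed to assign a task to a component. Theorem 3 builds on the same obstruction. Blanchard et al. (2024) estimate many high-dimensional means from fully observed samples, and approach an oracle that knows the neighbours of each mean. We assume neither a mixture nor separation, and our benchmark is the minimax risk itself on an arbitrary graph.

#### 1.2.4 Sources of the techniques

The dimension count in Proposition 2 is in the spirit of Landau (1967). Its proof also uses an inequality of the type in Rumin (2011) and the dyadic truncation of Bakry et al. (1995). The role of coherence in graph sampling is studied by Puy et al. (2018). Lemma 4 combines exponential weights (Catoni, 2004) with a Peierls-type comparison. We also use spectral sparsification (Batson et al., 2012), Gaussian model selection (Birgé and Massart, 2001), random projections (Johnson and Lindenstrauss, 1984), and a small-ball argument (Mendelson, 2015).

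### 1.3 Outline

Section 2 defines the oracle and states Theorems 1–3. Section 3 treats ranking, and Section 4 proves Theorem 1. The remaining proofs are in the appendices.

## 2 Problem setup and main results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The rows of a matrix $Z$ are $z_t$, and $Z_U$ collects the rows in $U$. For a symmetric $T\times T$ matrix $A$, $A_U$ instead denotes the principal submatrix. We set $\mathcal E_A(Z)=\operatorname{Tr}(Z^\top AZ)$ and list eigenvalues in increasing order.

Laplacians have arbitrary nonnegative weights, and graphs may be disconnected. Universal constants are denoted by $c,c_0,c_1,\dots$, and $c$ may change from line to line. The symbol $\lesssim$ hides such a constant. Throughout, $T\ge2$.

We use two standard tail bounds. First, $\mathbb P(|\chi^2_M/M-1|>\epsilon)\le2e^{-M\epsilon^2/8}$ for $\epsilon\le1$. Second, let $\xi$ be centered Gaussian with covariance $\preceq I$, and let $P$ be an orthogonal projector of rank $d$. Then (Hsu et al., 2012)

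$$\mathbb P(\|P\xi\|^2>2d+3u)\le e^{-u}.\tag{2.1}$$

### 2.2 Problem setup and preliminaries

The noise vectors in (1.1) are independent $\mathcal N(0,\sigma^2I)$. A *design of size $m$* is a random tuple $(C_t)_{t\in[T]}$ of $m\times n$ matrices, independent of the noise, with $\mathbb E\|C_t\|_F^2\le mn$ for each $t$. This is the normalization of standard Gaussian rows. Dependence between vertices is allowed. Estimators see the design and may be randomized.

**Definition 1 (Oracle risk).** For a Laplacian $L$ and $S>0$, let
$$R_m(L,S)=\inf_{\text{design of size }m}\ \inf_{\widehat X}\ \sup_{X:\ \mathcal E_L(X)\le S}\mathbb E\|\widehat X-X\|_F^2 .$$
The oracle risk of $X$ is $\mathrm{OPT}_m(X)=\inf\{R_m(L,S):\mathcal E_L(X)\le S\}$.

So $\mathrm{OPT}_m(X)$ is at most every uniform risk bound that can be proved with a known graph. The following example is proved in Appendix A.

**Proposition 1.** Partition $[T]$ into $k$ blocks $B$, each of size at least $n/m$, with means $\bar x_B$. Then
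$$\mathrm{OPT}_m(X)\le2\sum_B\sum_{t\in B}\|x_t-\bar x_B\|^2+\frac{2\sigma^2nk}{m}.$$

The next proposition, proved in Appendix B, extracts all that we need from the oracle. Put $c_0=6400$ and $\beta=c_0m/n$.

**Proposition 2.** Let $\mathrm{OPT}_m(X)<R<\infty$. Then $n\le2mT$, and there are a Laplacian $K\preceq I$ and an orthogonal projector $\Pi$ on $\mathbb R^T$ such that
$$I-\Pi\preceq c_0K,\qquad\max_t\Pi_{tt}\le\beta,\qquad\mathcal E_K(X)\le20R,\qquad\frac{\sigma^2n}{m}\operatorname{Tr}\Pi\le2R .$$

### 2.3 Main results

**Theorem 1 (Independent measurements).** There are universal constants $c_1,c_2$ with the following property. Let $m\ge1$, and let the $C_t$ be independent $c_1m\times n$ matrices with i.i.d. standard Gaussian entries. There is an estimator, using only the data and $\sigma$, such that for every $X$, with probability at least $1-c_2/T$,
$$\|\widehat X-X\|_F^2\le c_2\,T^{1/m}\Big(\mathrm{OPT}_m(X)+\frac{\sigma^2T\log T}{m}\Big).$$

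For $m\ge\log T$ we have $T^{1/m}\le e$. In this range the bound can be attained efficiently if we may choose the design. The procedure has three steps.

1. Draw one standard Gaussian matrix $\Gamma\in\mathbb R^{q\times n}$ with $q=\lceil c\log T\rceil$. At every vertex, measure with $\Gamma$ a total of $p=\lceil m/\log T\rceil$ times, and call the average $u_t$. Set $\widehat D_{st}=\frac4q\|u_s-u_t\|^2+16\sigma^2/p$.

2. Solve the following semidefinite program over Laplacians $L$, with weights $w_{st}$, and symmetric matrices $H$:
$$\min\ \sum_{s<t}w_{st}\widehat D_{st}+\frac{\sigma^2n}{m}\operatorname{Tr}H\quad\text{s.t.}\quad0\preceq H\preceq I,\quad H_{tt}\le\beta\ \ \forall t,\quad I-H\preceq L\preceq c_0I.\tag{2.2}$$
Let $\widehat\Pi$ project onto the eigenvectors of the optimal $H$ with eigenvalue at least $1/2$.

3. Take $cm$ further independent Gaussian rows at each vertex. On these, minimize $\sum_t\|y_t-C_tz_t\|^2$ subject to $Z=\widehat\Pi Z$.

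**Theorem 2 (Shared measurements).** Let $m\ge\log T$. For suitable universal constants, this procedure uses $O(m)$ rows per vertex, and for every $X$ its output satisfies
$$\|\widehat X-X\|_F^2\lesssim\mathrm{OPT}_m(X)+\frac{\sigma^2T\log T}{m}$$
with probability at least $1-c/T$.

Both losses in Theorem 1 are necessary.

**Theorem 3 (Converse).** Suppose $c\log T\le n\le T^{1/3}$ for a large enough constant $c$. Fix any design of size $m$ and any estimator.

1. If $\sigma>0$, there is an $X$ with $\mathrm{OPT}_{m'}(X)\le2\sigma^2T^{2/3}/m'$ for all $m'\ge1$ such that, with probability at least $1/4$,
$$\|\widehat X-X\|_F^2\ge\frac{\sigma^2T}{16}\big(T^{1/(8m)}-1\big)\ge\frac{\sigma^2T\log T}{128\,m}.$$

2. Let $m\le(\log T)/43$, and let $R>0$ satisfy $R\ge4\sigma^2T^{2/3}$. There is an $X$ with $\mathrm{OPT}_1(X)\le R$ such that $\|\widehat X-X\|_F^2\ge T^{1/(8m)}R/600$ with probability at least $1/4$.

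In this range of $n$, therefore, $o(\log T)$ measurements per vertex lose an unbounded factor. This happens even without noise, and against an oracle with one measurement per vertex.

**Corollary 1 (Path in unknown order).** Suppose $X$ has quadratic variation at most $S$ along some unknown ordering of the vertices, and $\max\{\log T,n/T\}\le m\le n$. With probability at least $1-c/T$, the estimators of Theorems 1 and 2 satisfy
$$\frac1T\|\widehat X-X\|_F^2\lesssim\frac{n^2S}{m^2T}+\Big(\frac ST\Big)^{1/3}\Big(\frac{\sigma^2n}{m}\Big)^{2/3}+\frac{\sigma^2}{m}\Big(\frac nT+\log T\Big).$$

*Proof.* For an integer $b\in[n/m,T]$, cut the path into intervals with sizes in $[b,2b)$. Proposition 1 gives $\mathrm{OPT}_m(X)\le8b^2S+2\sigma^2nT/(mb)$. Take $b$ to be the smaller of $T$ and $\lceil\max\{n/m,(\sigma^2nT/(mS))^{1/3}\}\rceil$. ∎

**Remark 1 (What is not shown).** Our estimators use a constant multiple of the oracle's measurements, so the constant in the exponent of $T^{\Theta(1/m)}$ is not identified. We do not obtain an efficient estimator for independent rows. Theorem 1 also uses Gaussian rows, and does not cover the single-coordinate sampling of Tyagi (2025).

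## 3 Multi-layer translation synchronization

Now let $x_t$ hold the strengths of $n$ items in layer $t$, with $\mathbf 1^\top x_t=0$ and $\|x_t\|_\infty\le1$. A comparison is a row $(e_i-e_j)^\top$ with $(i,j)$ uniform on $[n]^2$. Each layer observes $m$ i.i.d. comparisons whose pairs are common to all layers, with outcomes $y_t^0$. It also observes $m$ independent comparisons of its own, $(C_t,y_t)$. If $2m<n-1$, every measurement graph is disconnected.

Define
$$\widehat D_{st}=\frac n{2m}\|y_s^0-y_t^0\|^2-n\sigma^2+c\,n(1+\sigma^2)\sqrt{\frac{\log T}{m}},$$
with $c$ large enough. Let $(\widehat L,\widehat H)$ minimize
$$\sum_{s<t}w_{st}\widehat D_{st}+\frac{(1+\sigma^2)n^2}{m}\operatorname{Tr}H$$
over Laplacians $L$ and matrices $0\preceq H\preceq I$ with $I-H\preceq L\preceq2I$. The estimate is $\widehat X=\widehat H\widetilde Y$, where $\widetilde y_t=\frac n{2m}C_t^\top y_t$.

**Theorem 4.** Let $m\ge\log T$. With probability at least $1-1/T$ over the common comparisons, the following holds for every Laplacian $L$ and every $k$ with $\lambda_{k+1}(L)>0$:
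$$\frac1{nT}\,\mathbb E\big[\|\widehat X-X\|_F^2\,\big|\,\widehat H\big]\lesssim\frac{\mathcal E_L(X)}{nT\lambda_{k+1}(L)}+(1+\sigma^2)\Big(\frac{nk}{mT}+\sqrt{\frac{\log T}{m}}\Big).$$

The first two terms are the usual bounds on the bias and variance of projecting onto the first $k$ eigenvectors of a known layer graph. The last term is the cost of not knowing the graph. For fixed $\sigma$, it vanishes when $m=\omega(\log T)$, however many items there are. The proof is in Appendix E.

## 4 Proof of Theorem 1

We may assume $\mathrm{OPT}_m(X)<\infty$. Fix $R>\mathrm{OPT}_m(X)$, take $K$ and $\Pi$ from Proposition 2, and let $w_{st}$ be the weights of $K$. The estimator uses none of these objects. It therefore suffices to prove the bound with $R$ in place of $\mathrm{OPT}_m(X)$, and then let $R$ decrease.

We split the rows into a bounded number of independent batches, each with $O(m)$ rows per vertex. Each step is analyzed conditionally on the success of the earlier ones. Put
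$$\Lambda=\Lambda_0T^{1/(10m)},\qquad\tau=\Lambda^{-10},\qquad N=mT,$$
where $\Lambda_0\ge4$ is a constant chosen in Lemma 3. Then $T\le\Lambda^{10m}$, $N\le\Lambda^{11m}$, $n\le 2N$ and $\tau\le1/(4c_0)$. Constants in Sections 4.1 and 4.2 do not depend on $\Lambda_0$.

### 4.1 A crude starting point

This step only removes the dependence on the size of $X$.

**Lemma 1.** From $O(m)$ rows per vertex one can compute $\widetilde X$ and $\varrho\ge0$ such that, with probability at least $1-c/T$,
$$\max_t\|\widetilde x_t-x_t\|\le\varrho\le N^{c_3}(\sqrt R+\sigma).$$

*Proof.* Call a nonempty set $B$ admissible if $|B|\ge1/(2\beta)$. Take $8c_0m$ rows per vertex, so that an admissible set has at least $4n$ rows. Let $z_B$ be the least squares fit of one common vector to these rows. With one more row $(h_t,y_t')$ per vertex, put
$$V_B=\max_{t\in B}|y_t'-\langle h_t,z_B\rangle|.$$
Choose a partition into admissible sets that minimizes $V=\max_BV_B$. Set $\widetilde x_t=z_B$ for $t\in B$, and $\varrho=3T^6\sqrt n\,V$.

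We first bound $V$. Keep the edges with $w_{st}\ge1/(2c_0T)$, and let $B$ be a connected component. Then
$$|B|-\beta|B|^2\le\mathbf 1_B^\top(I-\Pi)\mathbf 1_B\le c_0\mathbf 1_B^\top K\mathbf 1_B\le|B|/2,$$
so $B$ is admissible. Each kept edge has $\|x_s-x_t\|^2\le40c_0TR$, so the signals in $B$ have diameter $\lesssim T^{3/2}\sqrt R$.

For $s\in B$ we have $z_B-x_s=G^\dagger\zeta$, where $G$ stacks the $C_t$ and $\zeta$ stacks the $y_t-C_tx_s$ over $t\in B$. The mean of an inverse Wishart matrix gives $\mathbb E\|G^\dagger\|_F^2\le n/(3n-1)\le1$. By Cauchy–Schwarz, $\mathbb E\|z_B-x_s\|\le N^c(\sqrt R+\sigma)$, and hence $\mathbb EV_B\le N^c(\sqrt R+\sigma)$. Summing over components and applying Markov's inequality gives the upper bound on $\varrho$.

Next, put $d_B=\min_{s\in B}\|x_s-z_B\|$. Each of the following fails with probability at most $2/T$.

- $V_B\ge T^{-2}d_B$ for all admissible $B$. Given $z_B$, the residuals are independent centered Gaussians with variance at least $d_B^2$, so a given $B$ fails with probability at most $T^{-2|B|}$.
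- $|y_t'-\langle h_t,x_s\rangle|\ge T^{-3}\|x_t-x_s\|$ for all $s,t$.
- $\|h_t\|\le T\sqrt n$ for all $t$.

Let $B$ be a chosen block, let $t\in B$, and let $s$ attain $d_B$. On these events,
$$\|x_t-z_B\|\le d_B+\|x_t-x_s\|\le d_B+T^3(V_B+T\sqrt n\,d_B)\le\varrho.\qquad∎$$

If $\varrho=0$, we output $\widetilde X$. Otherwise put $\sigma_0=\varrho N^{-c_3-1}$ and $\bar\sigma=(\sigma^2+\sigma_0^2)^{1/2}$. Then

$$0<\bar\sigma\le2\sigma+\sqrt R/T.\tag{4.1}$$

### 4.2 Improving a poor estimate locally

A *grounded Laplacian* is a Laplacian plus a nonnegative diagonal matrix.

**Lemma 2.** For each $U\subseteq[T]$ there is a list $\mathcal L(U)$ of at most $(T/\tau)^{c|U|}$ grounded Laplacians on $U$ with the following property. For every grounded Laplacian $J\preceq I$ on $U$, some $A\in\mathcal L(U)$ satisfies $J-\tau I\preceq A\preceq2J$.

*Proof.* Let $J^\circ$ be the Laplacian part of $J$. By Batson et al. (2012), there is a Laplacian $J'$ with $O(|U|)$ edges and $J^\circ\preceq J'\preceq2J^\circ$. Its weights are at most $2$. Round these weights, and the diagonal part of $J$, down to multiples of $\tau/(3T)$. This subtracts a positive semidefinite matrix of norm at most $\tau$. There are at most $(T/\tau)^{c|U|}$ possible outcomes. ∎

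A *state* is a matrix $Z$ with $\|z_t-\widetilde x_t\|\le\varrho$ for all $t$. A *move on $B$* replaces the rows in $B$ and leaves the others unchanged. Each new row is then projected onto the ball of radius $\varrho$ about $\widetilde x_t$, which does not increase its distance to $x_t$. There are two kinds of moves.

- **Copy moves.** Here $B=\{t\}$, and $z_t$ is replaced by $z_s$ for a specified $s$.

- **Block moves.** Specify a set $U\supseteq B$ of size $u\le24|B|$, a power of two $r\in[\bar\sigma,\bar\sigma+2\varrho]$, and matrices $A,A'\in\mathcal L(U)$. Let $\mathcal V$ be the space of $u\times n$ matrices whose columns lie in the span of the first $d=\min\{u,\lfloor2\beta u\rfloor\}$ eigenvectors of $A'$. Specify also a point $V$ of a fixed $\Lambda^{-2}r\sqrt u$-net of the ball of radius $\Lambda^2r\sqrt u$ in $\mathcal V$. The move replaces $z_t$, for $t\in B$, by row $t$ of
$$\tau(A+\tau I)^{-1}Z_U+V .$$

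The net can be taken of size at most $(3\Lambda^4)^{nd}$, and $nd\le2c_0mu$. There are at most $N^c$ choices of $r$ and $T^{c|B|}$ choices of $(B,U)$ for a given $|B|$. Hence there is an integer constant $c_*$ such that

$$\#\{\text{moves on sets of size }b\}\le\Lambda^{c_*mb}\qquad\text{for all }b\ge1.\tag{4.2}$$

Put $a_t(Z)=(\|z_t-x_t\|^2+\bar\sigma^2)^{1/2}$. A move $Z\mapsto Z'$ on $B$ *improves* $Z$ if $a_t(Z')\le a_t(Z)/\Lambda$ for all $t\in B$.

**Lemma 3.** If $\Lambda_0$ is large enough, every state $Z$ that no move improves satisfies
$$\sum_t\big(\|z_t-x_t\|-4\Lambda^2\bar\sigma\big)_+^2\le80\Lambda^{10}R .$$

*Proof.* **Step 1: the error is comparable to a smooth function.** Write $a_t=a_t(Z)$ and $g_t=\min_s(a_s+\|x_s-x_t\|)$. Copying $z_s$ to vertex $t$ gives $a_t(Z')\le a_s+\|x_s-x_t\|$. Since no copy move improves $Z$,
$$g_t\le a_t\le\Lambda g_t .$$
Put $\bar g_t=(g_t-4\Lambda\bar\sigma)_+$, and note that $|\bar g_s-\bar g_t|\le\|x_s-x_t\|$. It suffices to show that $\sum_t\bar g_t^2\le80\Lambda^8R$. We suppose otherwise and construct an improving block move.

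**Step 2: choice of a level set.** For $j\in\mathbb Z$, let
$$B_j=\{t:2^j\le\bar g_t<2^{j+1}\},\qquad U_j=B_{j-1}\cup B_j\cup B_{j+1}.$$
Let $E_j$ be the sum of $w_{st}\|x_s-x_t\|^2$ over the edges meeting $U_j$. The quantity $\Sigma=\sum_j4^j|B_j|$ exceeds $20\Lambda^8R$. Also $\sum_j4^j|U_j|\le6\Sigma$ and $\sum_jE_j\le6\mathcal E_K(X)\le120R$. So for some $j$,

$$4^j|U_j|+\Lambda^8E_j<12\cdot4^j|B_j|.\tag{4.3}$$

Take $U=U_j$ and $u=|U|\le12|B_j|$. Let $r$ be the power of two with $r\le4\Lambda\bar\sigma+2^j<2r$. Then
$$r>2\Lambda\bar\sigma,\qquad a_t\ge r\ \text{ on }B_j,\qquad\|z_t-x_t\|\le8\Lambda r\ \text{ on }U,\qquad E_j\le48\Lambda^{-8}r^2u .$$
Since $a_t\le\bar\sigma+2\varrho$, this $r$ is an allowed scale.

**Step 3: smoothing.** Let $K^\circ\preceq K_U\preceq I$ be the Laplacian of the subgraph induced on $U$. Let $A$ and $A'$ approximate $K^\circ$ and $K_U$ as in Lemma 2.

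The matrix $P=\tau(A+\tau I)^{-1}Z_U$ minimizes $\mathcal E_A(P)+\tau\|P-Z_U\|_F^2$. Comparing $P$ with $X_U$ shows that $H=X_U-P$ satisfies
$$\mathcal E_A(H)+\tau\|H\|_F^2\le4\big(\mathcal E_A(X_U)+\tau\|X_U-Z_U\|_F^2\big)\lesssim\Lambda^{-8}r^2u .$$
Since $K^\circ\preceq A+\tau I$, it follows that

$$\mathcal E_{K^\circ}(H)\lesssim\Lambda^{-8}r^2u,\qquad\|H\|_F^2\lesssim\Lambda^2r^2u.\tag{4.4}$$

**Step 4: cutting off.** Let $\phi_j$ be the function that equals $1$ on $[2^j,2^{j+1}]$, vanishes outside $(2^{j-1},2^{j+2})$, and is linear on the two remaining intervals. It is $2^{1-j}$-Lipschitz.

Let $\bar h_t$ be $\phi_j(\bar g_t)$ times the projection of $h_t$ onto the centered ball of radius $\Lambda^2r$. As $\phi_j(\bar g_t)=0$ outside $U$, an edge-by-edge bound together with (4.3) and (4.4) gives
$$\mathcal E_{K_U}(\bar H)\le2\mathcal E_{K^\circ}(H)+2\Lambda^4r^2\,4^{1-j}E_j\lesssim\Lambda^{-4}r^2u .$$

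**Step 5: the move.** We have $c_0K_U\succeq I-\Pi_U$ and $\operatorname{Tr}\Pi_U\le\beta u$. So if $d<u$, then $\lambda_{d+1}(K_U)\ge1/(2c_0)$, and hence $\lambda_{d+1}(A')\ge1/(4c_0)$. In all cases,
$$\operatorname{dist}(\bar H,\mathcal V)^2\le4c_0\mathcal E_{A'}(\bar H)\lesssim\Lambda^{-4}r^2u .$$
As $\|\bar H\|_F\le\Lambda^2r\sqrt u$, some net point $V$ has $\|\bar H-V\|_F^2\lesssim\Lambda^{-4}r^2u$.

Remove from $B_j$ the vertices with $\|h_t\|>\Lambda^2r$ or $\|\bar h_t-v_t\|>r/(2\Lambda)$. By the last bound and (4.4), at most $c\Lambda^{-2}u$ vertices are removed. For large $\Lambda_0$, the remaining set $B$ has $|B|\ge u/24$.

On $B$ we have $\bar h_t=h_t$, so $\|p_t+v_t-x_t\|\le r/(2\Lambda)$. The block move on $B$ given by $(U,r,A,A',V)$ therefore yields
$$a_t(Z')\le\frac r{2\Lambda}+\bar\sigma\le\frac r\Lambda\le\frac{a_t}\Lambda\qquad(t\in B).$$
This move improves $Z$, a contradiction. ∎

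### 4.3 Finding a state that cannot be improved

A *word* $\omega$ is a finite sequence of moves, and $Z(\omega)$ is the result of applying it to $\widetilde X$. Give a move on $B$ the weight $\Lambda^{-(c_*+1)m|B|}$, and let $\pi(\omega)$ be the product of the weights in $\omega$. By (4.2), the moves have total weight at most $1/3$. Hence $\sum_\omega\pi(\omega)<\infty$.

Let $\gamma=2(c_*+21)m$, and take a new batch of $M=6\gamma$ rows per vertex. Add independent $\mathcal N(0,\sigma_0^2)$ noise to each observation, so that the noise variance becomes $\bar\sigma^2$. Draw one word from the probability measure

$$\mu(\omega)\ \propto\ \pi(\omega)\prod_{t=1}^T\|y_t-C_tz_t(\omega)\|^{-\gamma}.\tag{4.5}$$

For a fixed word, the variables $\|y_t-C_tz_t(\omega)\|/a_t(Z(\omega))$ are independent with law $\chi_M$. Since $a_t\ge\bar\sigma>0$ and $\gamma<M$, the normalizing constant is almost surely finite and positive.

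**Lemma 4.** With probability at least $1-2/T$, no move improves the state drawn from (4.5).

*Proof.* Fix a nonempty set $B$, and let $\Omega_B$ be the set of words whose state is improved by a move on $B$. For $\omega\in\Omega_B$, let $\omega^+$ be $\omega$ followed by one such move. The map $\omega\mapsto\omega^+$ is injective. Neither this map nor $\Omega_B$ depends on the current batch.

Condition on the data of the vertices outside $B$. Write $\mu\propto\nu\xi$, where
$$\nu(\omega)=\pi(\omega)\prod_{t\notin B}\|y_t-C_tz_t(\omega)\|^{-\gamma}\prod_{t\in B}a_t(Z(\omega))^{-\gamma},\qquad\xi(\omega)=\prod_{t\in B}\Big(\frac{\|y_t-C_tz_t(\omega)\|}{a_t(Z(\omega))}\Big)^{-\gamma}.$$
The weights $\nu$ are now fixed, and they are almost surely summable. A move on $B$ does not change the factors outside $B$. Hence, for $\omega\in\Omega_B$,
$$\nu(\omega^+)\ge\Theta\,\nu(\omega),\qquad\Theta=\Lambda^{(\gamma-(c_*+1)m)|B|}.$$

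Assume $\Omega_B\ne\emptyset$, and let $\langle\cdot\rangle$ denote the $\nu$-weighted average over $\Omega_B$. Injectivity and Jensen's inequality give
$$\mu(\Omega_B)\le\frac{\sum_{\omega\in\Omega_B}\nu(\omega)\xi(\omega)}{\sum_{\omega\in\Omega_B}\nu(\omega^+)\xi(\omega^+)}\le\frac{\langle\xi(\omega)\rangle}{\Theta\,\langle\xi(\omega^+)\rangle}\le\frac{\langle\xi(\omega)\rangle\,\langle\xi(\omega^+)^{-1}\rangle}{\Theta}.$$

Now average over the data in $B$. Since $M=6\gamma$,
$$\mathbb E\chi_M^{2\gamma}\cdot\mathbb E\chi_M^{-2\gamma}=\prod_{i=1}^\gamma\frac{M+2i-2}{M-2i}\le2^\gamma .$$
By Cauchy–Schwarz, $\mathbb E[\xi(\omega)/\xi(\omega')]\le2^{\gamma|B|/2}\le\Lambda^{\gamma|B|/2}$ for any two words. Therefore
$$\mathbb E\,\mu(\Omega_B)\le\Lambda^{((c_*+1)m-\gamma/2)|B|}=\Lambda^{-20m|B|}\le T^{-2|B|}.$$
The sum over all nonempty $B$ is at most $(1+T^{-2})^T-1\le2/T$. ∎

By Lemmas 3 and 4 and (4.1), the sampled state $Z$ satisfies

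$$\sum_t\big(\|z_t-x_t\|-b\sigma\big)_+^2\lesssim\Lambda^{10}R,\qquad b:=8\Lambda^2.\tag{4.6}$$

In particular, $\|Z-X\|_F^2\lesssim T^{1/m}(R+\sigma^2T)$. If $m\le\log T$ or $\sigma=0$, we output $Z$, and the theorem follows.

### 4.4 Reducing the noise term

Suppose $m>\log T$ and $\sigma>0$. Then $\Lambda$ and $b$ are bounded by constants. Take a new batch of $M=64m$ rows, and put
$$e_t=x_t-z_t,\qquad v_t=\|e_t\|^2+\sigma^2,\qquad\zeta_t=y_t-C_tz_t\sim\mathcal N(0,v_tI).$$
With probability at least $1-2/T$,
$$\Big|\frac{\|\zeta_t\|^2}{Mv_t}-1\Big|\le\frac12\sqrt{\frac{\log T}m}\le\frac12\qquad\text{for all }t.$$
Condition on such residuals. Then the vectors $C_t^\top\zeta_t/M$ are independent Gaussians, with means $\frac{\|\zeta_t\|^2}{Mv_t}e_t$ and covariances $\preceq\|\zeta_t\|^2M^{-2}I$.

Set $\widetilde y_t=z_t+C_t^\top\zeta_t/M$ if $\|\zeta_t\|^2\le8b^2\sigma^2M$, and $\widetilde y_t=z_t$ otherwise. In the first case $\|e_t\|\le4b\sigma$, so the squared bias is $\lesssim\sigma^2\log T/m$. In the second case $\|e_t\|\ge2b\sigma$, so by (4.6) these vertices have total squared error $\lesssim R$. Thus $\widetilde Y=X'+\Xi$, where
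$$\|X'-X\|_F^2\lesssim R+\frac{\sigma^2T\log T}{m}$$
and $\Xi$ is centered Gaussian with covariance $\preceq\epsilon^2I$, for $\epsilon^2=8b^2\sigma^2/M$.

Consider the projectors onto the first $d$ eigenvectors of a member of $\mathcal L([T])$, for $d\le T$. There are at most $T^{cT}$ of them. Let $\widehat P$ minimize $\|\widetilde Y-P\widetilde Y\|_F^2+8\epsilon^2n\operatorname{Tr}P$ over this family, and output $\widehat X=\widehat P\widetilde Y$.

For comparison, let $P$ be the projector given by the approximation of $K$ and $d=\operatorname{Tr}\Pi$. If $d<T$, then $\lambda_{d+1}(K)\ge1/c_0$. So $\|X-PX\|_F^2\lesssim R$, and also $\epsilon^2n\operatorname{Tr}P\lesssim R$. By the definition of $\widehat P$,
$$\|\widehat X-X'\|_F^2\le\|PX'-X'\|_F^2+2\langle\Xi,\widehat X-PX'\rangle+8\epsilon^2n(\operatorname{Tr}P-\operatorname{Tr}\widehat P).$$

The matrix $\widehat X-PX'$ lies in a subspace that is determined by $\widehat P$ and has dimension at most $n\operatorname{Tr}\widehat P+1$. By (2.1) and a union bound, with probability at least $1-1/T$,
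$$2\langle\Xi,\widehat X-PX'\rangle\le\tfrac14\|\widehat X-PX'\|_F^2+8\epsilon^2n\operatorname{Tr}\widehat P+c\,\epsilon^2T\log T .$$
Combining the two displays gives
$$\|\widehat X-X'\|_F^2\lesssim\|PX'-X'\|_F^2+R+\epsilon^2T\log T\lesssim R+\frac{\sigma^2T\log T}{m}.$$
Together with the bound on $\|X'-X\|_F$, this proves Theorem 1. ∎

## Appendix A. Proof of Proposition 1

Make each block $B$ a clique with edge weights $1/|B|$. Then $\mathcal E_L(X)=\sum_BS_B$, where $S_B=\sum_{t\in B}\|x_t-\bar x_B\|^2$.

Order the vertices of $B$ uniformly at random. Fill their $m|B|$ rows with $p=\lfloor m|B|/n\rfloor\ge m|B|/(2n)$ copies of each $\sqrt n\,e_i^\top$, followed by zeros. Estimate coordinate $i$ of every signal in $B$ by the average of its $p$ readings, divided by $\sqrt n$.

Each reading comes from a uniformly distributed vertex of $B$. By Jensen's inequality, the expected squared distance from the estimate to $\bar x_B$ is at most $S_B/|B|+\sigma^2/p$. So the risk on $B$ is at most $2S_B+2\sigma^2n/m$, for any signals. Hence $R_m(L,S)\le2S+2\sigma^2nk/m$. Let $S\downarrow\mathcal E_L(X)$. ∎

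## Appendix B. Proof of Proposition 2

Choose $(L,S)$ with $\mathcal E_L(X)\le S$ and $R_m(L,S)<R$. Rescale both so that $S=20R$. Let $k(U)$ be the number of eigenvalues of $L_U$ that are at most $1$.

### B.1 Two lower bounds for the oracle

We claim that

$$k(U)\le\frac{2m}n|U|\quad\text{for all }U,\qquad\frac{\sigma^2n}m\,k([T])\le2R.\tag{B.1}$$

Let $\mathcal V$ consist of the matrices that vanish outside $U$ and whose columns lie in the span of the $k(U)$ corresponding eigenvectors. It has dimension $d=nk(U)$, and its ball of radius $\sqrt S$ lies in the smoothness class.

Suppose $d>2m|U|$, and draw the signal uniformly from the sphere of radius $\sqrt S$ in $\mathcal V$. Given the design, the measurement map has a kernel in $\mathcal V$ of dimension at least $d/2$. Negating the kernel component preserves both the prior and the data. So the Bayes risk is at least $S/2>R$, a contradiction.

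For the second claim, let $\sigma>0$ and $U=[T]$. In an orthonormal basis of $\mathcal V$, give the coordinates independent densities $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$, with $a^2=S/d$. Each has Fisher information $\pi^2/a^2$. The Fisher informations $I_j$ of the data sum to at most $dm/\sigma^2$, because $\mathbb E\|C_t\|_F^2\le mn$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of coordinate $j$ below by $(I_j+\pi^2/a^2)^{-1}$. By convexity,
$$R>\frac d{m/\sigma^2+\pi^2d/(20R)}.$$
Since $\pi^2/20<1/2$, this gives $\sigma^2d/m\le2R$, and (B.1) is proved. As $k([T])\ge1$, we also get $n\le2mT$.

### B.2 An energy inequality

Let $\alpha^2=400m/n$. We claim that every matrix $V$ with $T$ rows and $\|V\|\le1$ satisfies

$$\sum_t(\|v_t\|-\alpha)_+^2\le108\,\mathcal E_L(V).\tag{B.2}$$

Put $u_t=(1-\alpha/\|v_t\|)_+v_t$, which is a $1$-Lipschitz function of $v_t$. With $\phi_j$ as in Lemma 3, let $W_j$ have rows $\phi_j(\|u_t\|)u_t$. It is supported on $U_j=\{t:2^{j-1}<\|u_t\|<2^{j+2}\}$. Its rows are those of $V$ multiplied by scalars in $[0,2^{j+2}/\alpha]$, so $\|W_j\|\le2^{j+2}/\alpha$.

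Splitting the spectrum of $L_{U_j}$ at $1$ and using (B.1),
$$\|W_j\|_F^2\le k(U_j)\|W_j\|^2+\mathcal E_L(W_j)\le\frac{4^{j+2}|U_j|}{200}+\mathcal E_L(W_j).$$

Now sum over $j$. The left sides sum to at least $\sum_t\|u_t\|^2$, while $\sum_j4^{j+2}|U_j|\le86\sum_t\|u_t\|^2$. Each map $u\mapsto\phi_j(\|u\|)u$ is $3$-Lipschitz, and at most six values of $j$ contribute to a given edge. So $\sum_j\mathcal E_L(W_j)\le54\,\mathcal E_L(V)$, and (B.2) follows.

### B.3 A smoother with small rows

We claim that some $T\times T$ matrix $A$, all of whose rows have norm at most $2\alpha$, satisfies

$$(I-A)^\top(I-A)\preceq144L.\tag{B.3}$$

If $2\alpha\ge1$, take $A=I$. Otherwise, consider
$$\operatorname{Tr}[(I-A)Q(I-A)^\top]-144\operatorname{Tr}(LQ)$$
for $Q\succeq0$ with unit trace. It is convex in $A$ and linear in $Q$, and both range over compact convex sets. By the minimax theorem and continuity, it suffices to make it nonpositive for each fixed $Q\succ0$.

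Let $V(\theta)=Q(Q+\theta I)^{-1}$, with rows $v_t(\theta)$. As $\theta$ goes from $0$ to $\infty$, $\|v_t(\theta)\|$ decreases from $1$ to $0$. Choose $\theta_t$ with $\|v_t(\theta_t)\|=2\alpha$, and let row $t$ of $A$ be $a_t=v_t(\theta_t)$. Apply the identity
$$\frac{\theta_t^2q}{(q+\theta_t)^2}=\int_0^{\theta_t}\frac{q^2\,d\theta}{(q+\theta)^2}-\frac{\theta_tq^2}{(q+\theta_t)^2}$$
to the eigenvalues $q$ of $Q$. With $e_t$ the $t$-th basis vector, it gives
$$(e_t-a_t)^\top Q(e_t-a_t)=\int_0^{\theta_t}\big(\|v_t(\theta)\|^2-4\alpha^2\big)d\theta\le\frac43\int_0^\infty(\|v_t(\theta)\|-\alpha)_+^2\,d\theta .$$
Here we used $z^2-4\alpha^2\le\frac43(z-\alpha)^2$. Sum over $t$, apply (B.2), and use $\int_0^\infty V(\theta)^2d\theta=Q$. The total is at most $144\operatorname{Tr}(LQ)$, which proves (B.3).

### B.4 Construction of $\Pi$ and $K$

Let $E$ be the span of the eigenvectors of $L$ with eigenvalue at most $1/576$, and let $\Pi$ project onto $AE$. Then $\operatorname{Tr}\Pi\le k([T])$. For $f\in E$, (B.3) gives $\|Af\|\ge\|f\|/2$. So $|(Af)_t|\le4\alpha\|Af\|$, which means $\Pi_{tt}\le16\alpha^2=\beta$.

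For $g=f+f'$ with $f\in E$ and $f'\perp E$,
$$\|(I-\Pi)g\|\le\|f-Af\|+\|f'\|\le12\sqrt{f^\top Lf}+24\sqrt{f'^\top Lf'}\le\sqrt{720\,g^\top Lg}.$$

Finally, put $K=I-(I+L)^{-1}$. The matrix $(I+L)^{-1}$ is symmetric with nonnegative entries and unit row sums, so $K$ is a Laplacian. It satisfies $K\preceq I$ and $K\preceq L$. Moreover,
$$h^\top Kh=\min_g\{\|h-g\|^2+g^\top Lg\}.$$
At the minimizer, $\|(I-\Pi)h\|\le\|h-g\|+\sqrt{720\,g^\top Lg}\le\sqrt{721\,h^\top Kh}$. Hence $I-\Pi\preceq c_0K$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Conditioning of the least squares problem

**Lemma 5.** Let $P$ be an orthogonal projector on $\mathbb R^T$ with $\max_tP_{tt}\le\kappa\le1$. Let the $C_t$ be independent standard Gaussian $M\times n$ matrices, with $M\ge c(\kappa n+\log T)$. With probability at least $1-1/T$,
$$\sum_t\|C_tz_t\|^2\ge\frac M4\|Z\|_F^2\qquad\text{for all }Z=PZ .$$

*Proof.* Let $h_t$ be independent $\mathcal N(0,I_n)$ vectors. Define $\mathcal BZ=(\langle h_t,z_t\rangle)_t$ on $\{Z=PZ\}$, and put $\theta=\mathbb E\|\mathcal B\|^2$. The matrix $\mathcal B\mathcal B^\top$ has entries $P_{st}\langle h_s,h_t\rangle$, so its mean has norm at most $\kappa n$.

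Let $\mathcal B'$ be an independent copy. Jensen's inequality and the rotation $(\mathcal B\pm\mathcal B')/\sqrt2$ give
$$\theta\le\kappa n+\mathbb E\|\mathcal B\mathcal B^\top-\mathcal B'\mathcal B'^\top\|\le\kappa n+2\,\mathbb E\|Y\|,\qquad Y=\mathcal B\mathcal B'^\top .$$
Given $\mathcal B$, the matrix $Y$ is centered Gaussian, with $\mathbb EYY^\top=\mathcal B\mathcal B^\top$ and $\mathbb EY^\top Y\preceq\kappa\max_s\|h_s\|^2I$.

For a centered Gaussian $T\times T$ matrix, $\mathbb E\|Y\|\le\sqrt{2v\log(2T)}$, where $v$ is the larger of the norms of these two expectations (Tropp, 2015, Theorem 4.1.1). Since $\mathbb E\max_s\|h_s\|^2\lesssim n+\log T$, we get
$$\theta\le\kappa n+c\sqrt{(\theta+\kappa n+\log T)\log T}.$$
Hence $\theta\lesssim\kappa n+\log T$.

Let $c_{ti}$ be the rows of $C_t$. Let $\Psi$ be the infimum of $\sum_{t,i}\|z_t\|\,|\langle c_{ti},z_t\rangle|$ over $Z=PZ$ with $\|Z\|_F=1$. Each of these sums has mean $M\sqrt{2/\pi}$. By symmetrization and the contraction principle,
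$$\mathbb E\Psi\ge M\sqrt{2/\pi}-2\sqrt M\,\mathbb E\sup_Z\sum_t\|z_t\|\langle h_t,z_t\rangle\ge M\sqrt{2/\pi}-2\sqrt{M\theta}\ge\frac{3M}4.$$
The function $\Psi$ is $\sqrt M$-Lipschitz in the Gaussian entries, so $\Psi\ge M/2$ with probability at least $1-e^{-M/32}$. By Cauchy–Schwarz, $\Psi^2\le M\sum_t\|C_tz_t\|^2$ for each such $Z$. ∎

### C.2 Bounding the estimation error

Fix $R>\mathrm{OPT}_m(X)$, and write $D_{st}=\|x_s-x_t\|^2$ and $u_t=\Gamma x_t+\zeta_t$. With probability at least $1-1/T$, all pairs satisfy
$$\tfrac q2D_{st}\le\|\Gamma(x_s-x_t)\|^2\le2qD_{st},\qquad\|\zeta_s-\zeta_t\|^2\le4q\sigma^2/p .$$
It follows that $D_{st}\le\widehat D_{st}\le16D_{st}+48\sigma^2/p$.

The pair $(c_0K,\Pi)$ from Proposition 2 is feasible for (2.2), and its total edge weight is at most $c_0T/2$. So the optimal value is $\lesssim R+\sigma^2T\log T/m$. The optimizer $(\widehat L,\widehat H)$ satisfies $\widehat\Pi\preceq2\widehat H$ and $I-\widehat\Pi\preceq2(I-\widehat H)\preceq2\widehat L$. With $X^\perp=X-\widehat\Pi X$, we obtain
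$$\max_t\widehat\Pi_{tt}\le2\beta,\qquad\|X^\perp\|_F^2+\frac{\sigma^2n}m\operatorname{Tr}\widehat\Pi\lesssim R+\frac{\sigma^2T\log T}m .$$

Apply Lemma 5 to the last $M=cm$ rows, with $\kappa=\min\{1,2\beta\}$, and let $\Delta=\widehat X-\widehat\Pi X$. The vector $(C_t\Delta_t)_t$ is the orthogonal projection of $(C_tx_t^\perp+\eta_t)_t$ onto a space of dimension at most $n\operatorname{Tr}\widehat\Pi$. This space is independent of the noise. By the tail bounds of Section 2.1, with probability at least $1-c/T$,
$$\frac M4\|\Delta\|_F^2\le4M\|X^\perp\|_F^2+2\sigma^2\big(2n\operatorname{Tr}\widehat\Pi+3\log T\big).$$
Since $\widehat X-X=\Delta-X^\perp$, letting $R\downarrow\mathrm{OPT}_m(X)$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

The assumption on $n$ forces $T$ to be large, so $k=\lfloor T^{1/3}\rfloor\ge\max\{16,T^{1/4}\}$. Put $\nu=0$ in part 1 and $\nu^2=R/(8T)$ in part 2. Set
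$$a^2=(\nu^2+\sigma^2)\big(k^{1/(2m)}-1\big).$$
Independently draw centers $z_1,\dots,z_k\sim\mathcal N(0,a^2I/n)$, labels $J_t$ uniform on $[k]$, and vectors $g_t\sim\mathcal N(0,\nu^2I/n)$. Let $x_t=z_{J_t}+g_t$.

Call the draw *good* if the centers are at mutual distance at least $a$, every label occurs at least $n$ times, and $\sum_t\|g_t\|^2\le2T\nu^2$. By chi-square and binomial tail bounds, this has probability at least $11/12$. For a good draw, Proposition 1 gives
$$\mathrm{OPT}_{m'}(X)\le4T\nu^2+2\sigma^2T^{2/3}/m'.$$
This is the claimed oracle bound in both parts.

Let $\widehat J_t$ index the center nearest to $\widehat x_t$. Given the centers and the design $C$, the observations at other vertices are independent of $(J_t,y_t)$. So the information about $J_t$ in the centers and all the data is
$$I(J_t;y_t\mid z,C)\le I(z_{J_t};y_t\mid C)=\frac12\,\mathbb E\sum_{i=1}^m\log\Big(1+\frac{a^2\ell_i}{\nu^2\ell_i+\sigma^2}\Big).$$
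Here $\ell_i$ are the eigenvalues of $C_tC_t^\top/n$, and terms with $\ell_i=0$ vanish. Each term is concave and nondecreasing in $\ell_i$, and $\mathbb E\sum_i\ell_i\le m$. By Jensen's inequality, the information is at most
$$\frac m2\log\Big(1+\frac{a^2}{\nu^2+\sigma^2}\Big)=\frac14\log k .$$

Fano's inequality gives $\mathbb P(\widehat J_t\ne J_t)\ge1/2$. So with probability at least $1/3$, at least $T/4$ labels are wrong. Hence there is a good draw for which this happens with conditional probability at least $1/4$.

For that draw, a wrong label implies $\|\widehat x_t-z_{J_t}\|\ge a/2$. Therefore
$$\|\widehat X-X\|_F\ge\sqrt T\,(a/4-\sqrt2\,\nu).$$
With $\nu=0$, this is part 1. In part 2 we have $T^{1/(8m)}\ge200$, so $a^2\ge199\nu^2$. The squared error is then at least $Ta^2/64\ge T^{1/(8m)}R/600$. ∎

## Appendix E. Proof of Theorem 4

Let $D_{st}=\|x_s-x_t\|^2$. The squared entries of $y_s^0-y_t^0$ are i.i.d., with mean $2D_{st}/n+2\sigma^2$ and subexponential norm $\lesssim1+\sigma^2$. By Bernstein's inequality, with probability at least $1-1/T$,
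$$D_{st}\le\widehat D_{st}\le D_{st}+c\,n(1+\sigma^2)\sqrt{\log T/m}\qquad\text{for all }s\ne t .$$

The vectors $\widetilde y_t$ are independent and unbiased for $x_t$, with $\mathbb E\|\widetilde y_t-x_t\|^2\le2(1+\sigma^2)n^2/m$. Also $(I-\widehat H)^2\preceq\widehat L$ and $\widehat H^2\preceq\widehat H$. So the conditional risk is at most
$$\mathcal E_{\widehat L}(X)+\frac{2(1+\sigma^2)n^2}m\operatorname{Tr}\widehat H,$$
which is at most twice the optimal value of the program.

Given $L$ and $k$, put $\lambda=\lambda_{k+1}(L)$. As in Appendix B.4, $2L(L+\lambda I)^{-1}$ is a Laplacian. It is feasible together with the projector onto the first $k$ eigenvectors of $L$, and its total edge weight is at most $T$. The objective at this point is at most
$$\frac{2\mathcal E_L(X)}\lambda+c\,nT(1+\sigma^2)\sqrt{\frac{\log T}m}+\frac{(1+\sigma^2)n^2k}m .$$
Dividing by $nT$ gives the result. ∎
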